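\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate]{label=(\alph*)}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\lecx}{\le_{\mathrm{cx}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title[Exact approximations of non-reversible MCMC]{When an exact approximation beats the non-reversible MCMC algorithm it approximates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

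\begin{abstract}
A pseudo-marginal algorithm is a Metropolis--Hastings algorithm run with unbiased estimates of the target density. Estimates which are noisier in the convex order are known to give larger asymptotic variances, so the noiseless algorithm is the best. We ask whether this remains true for lifted non-reversible algorithms such as the guided walk, and we characterise the acceptance rules for which it does. Barker's rule is one of them and the Metropolis rule is not. Each of them rejects with probability at least $1/3$ when the acceptance ratio is one. For the Metropolis rule we find the exact factor by which a given noise distribution can reduce the asymptotic variance. The largest such factor is $2M-1$ for weights bounded by $M$, while noise that does not depend on the state gains at most a factor of $2$. We also show that a Russian roulette estimator makes the relaxation time stable under bounded perturbations of the target, a property which the noiseless algorithm lacks. For rough targets on $n$ sites, the noise reduces the relaxation time from order at least $n^2$ to order $n$.
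\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a probability distribution on a measurable space $(\X,\mathcal X)$ and let $q$ be a proposal kernel. All functions and families of distributions below are assumed measurable. Following \cite{tierney}, let $\nu$ be the sum of $\pi(\ud x)q(x,\ud y)$ and its image under $(x,y)\mapsto(y,x)$, and write
\[
\pi(\ud x)q(x,\ud y)=a(x,y)\,\nu(\ud x\times\ud y).
\]
The acceptance ratio is $r(x,y):=a(y,x)/a(x,y)$ when both terms are positive, and zero otherwise. An \emph{acceptance rule} is a function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$ and $\varphi(t)=t\varphi(1/t)>0$ for $t>0$. The usual choices are the Metropolis rule $\min\{1,t\}$ and Barker's rule $t/(1+t)$. The \emph{marginal} kernel $P$ proposes $y\sim q(x,\cdot)$, moves there with probability $\varphi(r(x,y))$, and otherwise stays at $x$. It is $\pi$-reversible.

The pseudo-marginal method \cite{beaumont,ar} replaces the target density at $x$ by a non-negative unbiased estimator. The estimator divided by its mean is called the weight, and its law is denoted by $Q_x$. Thus a \emph{weight distribution} is a law on $[0,\infty)$ with mean one. From $(x,w)$, the pseudo-marginal kernel $\tilde P$ proposes $y\sim q(x,\cdot)$ and $u\sim Q_y$, and moves to $(y,u)$ with probability $\varphi(r(x,y)u/w)$. It is reversible with respect to
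\[
\tilde\pi(\ud x\times\ud w):=\pi(\ud x)Q_x(\ud w)w,
\]
whose first marginal is $\pi$. For this reason $\tilde P$ is called an exact approximation of $P$.

Write $Q\lecx Q'$ if every convex function has no larger an integral under $Q$ than under $Q'$. For a kernel $\Pi$ with invariant law $\mu$ and stationary chain $(X_i)$, let
\[
\var(f,\Pi):=\lim_{n\to\infty}\frac1n\var\Big(\sum_{i=1}^nf(X_i)\Big).
\]
The basic comparison result for exact approximations is the following \cite[Theorem 10]{av16}.

\begin{thm}[Andrieu and Vihola]\label{thm:av}
Let $\tilde P_1$ and $\tilde P_2$ be exact approximations of the same $P$, with the Metropolis rule and with weight distributions $Q_x^{(1)}\lecx Q_x^{(2)}$ for all $x$. Then $\var(f,\tilde P_1)\le\var(f,\tilde P_2)$ for all $f\in L^2(\pi)$.
\end{thm}

In particular, no exact approximation beats $P$, as was first shown in \cite{av15}. Quantitative work has accordingly been concerned with how much is lost through the noise \cite{dpdk,stl,sherlock}. Our question is whether noise is still necessarily a loss when $P$ is used inside a non-reversible algorithm of the following standard type.

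\begin{defn}\label{def:lifted}
Suppose that the state $x=(z,v)\in\X=\Z\times\mathsf V$ consists of a position and a velocity. Let $R$ be a $\pi$-reversible kernel which leaves the position unchanged. We call $T:=PR$ a \emph{lifted algorithm}. Given weight distributions $Q_x=Q_z$ depending only on the position, its \emph{exact approximation} is $\tilde T:=\tilde P\tilde R$, where $\tilde R$ applies $R$ to $x$ and keeps $w$.
\end{defn}

The kernel $\tilde R$ is $\tilde\pi$-reversible, so $\tilde T$ leaves $\tilde\pi$ invariant. In the guided walk \cite{gustafson,dhn}, the proposal is $(z,v)\mapsto(z+v,-v)$ and $R$ reverses $v$. The chain therefore keeps its direction until a proposal is rejected. Definition \ref{def:lifted} also covers Horowitz's algorithm \cite{horowitz}, in which $R$ reverses and partially refreshes a Gaussian momentum, provided that the proposal does not use the estimator. We are interested in functions of the position, and write $L^2_{\Z}(\pi)$ for the square integrable ones.

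Without reversibility the limit $\var(f,\Pi)$ need not exist. As in \cite{al}, we state comparisons for
\[
\var_\lambda(f,\Pi):=\|\bar f\|_\mu^2+2\sum_{k\ge1}\lambda^k\langle\bar f,\Pi^k\bar f\rangle_\mu,
\qquad \bar f:=f-\mu(f),\quad\lambda\in[0,1).
\]
If the Poisson equation $g-\Pi g=\bar f$ has a solution in $L^2(\mu)$, then
\begin{equation}\label{eq:poisson}
\lim_{\lambda\uparrow1}\var_\lambda(f,\Pi)=\var(f,\Pi)=2\langle\bar f,g\rangle_\mu-\|\bar f\|_\mu^2.
\end{equation}
We also use Chatterjee's relaxation time \cite{chatterjee},
\[
\tau(\Pi):=\sup\big\{\|g\|_\mu/\|g-\Pi g\|_\mu\;:\;0\ne g\in L^2(\mu),\ \mu(g)=0\big\},
\]
which measures how long ergodic averages take to converge. When it is finite, $I-\Pi$ is invertible on centred functions, and \eqref{eq:poisson} gives $\var(f,\Pi)\le2\tau(\Pi)\var_\mu(f)$.

There are good reasons to expect Theorem \ref{thm:av} to extend to lifted algorithms. Peskun's ordering does extend, by the results of Maire, Douc and Olsson \cite{mdo} and of Andrieu and Livingstone \cite{al}. The latter mention extensions of the pseudo-marginal results as a possibility which they do not pursue. Moreover, when the acceptance ratio is estimated afresh at each step, as in \cite[Section 2]{av16}, the convex order implies Peskun's order, and so noise is harmful in the lifted algorithm too.

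We show that the extension nevertheless fails, and determine by how much. The cause is that $\tilde T$ recycles its current weight. A rare large weight produces a long run of rejections, and the resulting reversals mostly cancel each other. The idea that clustered rejections benefit a persistent sampler is due to Neal \cite{neal}, who obtained them by updating the uniform acceptance variable non-reversibly and reported numerical gains. We know of no earlier result showing that estimator noise can have this effect, or bounding it.

Section \ref{sec:example} solves an example with three positions, which turns out to be extremal. Section \ref{sec:main} states the main results. Section \ref{sec:variational} gives the variational formulae we need, and Section \ref{sec:proofs} proves the comparison theorems. Section \ref{sec:applications} treats extremal weight distributions, averaging, stratification and rough targets. Section \ref{sec:discussion} discusses what remains open, and the relaxation time bound is proved in Appendix \ref{app:roulette}.

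\section{Transmission probabilities and a simple example}\label{sec:example}

\begin{defn}
The \emph{transmission function} of an acceptance rule $\varphi$ is given by $\chi(0):=0$ and
\begin{equation}\label{eq:chi}
\chi(t):=\frac{\varphi(t)}{2-\varphi(1/t)}=\Big(\frac2{\varphi(t)}-\frac1t\Big)^{-1},\qquad t>0.
\end{equation}
For a weight distribution $Q$ and $s>0$, put $\chi_Q(s):=\int\chi(w/s)Q(\ud w)\in(0,1]$.
\end{defn}

To interpret this, let a guided walk approach a site whose mass is $t$ times that of its two neighbours. It enters with probability $\varphi(t)$. It then leaves by the far side if it suffers an even number of rejections, which has probability $1/(2-\varphi(1/t))$. So $\chi(t)$ is the probability of passing through.

\begin{prop}\label{prop:three}
Consider the guided walk on $\{-1,0,1\}\times\{-1,1\}$, where the positions have masses proportional to $(s,1,s)$, the velocity is uniform, and proposals leaving $\{-1,0,1\}$ are rejected. Let $Q_0=Q$, $Q_{\pm1}=\delta_1$ and $f(z)=z$. Then, for any acceptance rule and any $s>0$,
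\begin{equation}\label{eq:three}
\lim_{\lambda\uparrow1}\var_\lambda(f,\tilde T)=\var(f,\tilde T)=2\,\frac{1-\chi_Q(s)}{\chi_Q(s)}\,\var_\pi(f).
\end{equation}
\end{prop}

\begin{proof}
Let $\beta:=1/\chi_Q(s)$ and $\alpha_w:=\varphi(s/w)$. Omitting the weight at $z=\pm1$, define
\[
g(z,z):=z\beta,\qquad g(z,-z):=z(\beta-1),\qquad g(0,v,w):=v\beta\frac{\alpha_w}{2-\alpha_w}.
\]
We check that $g-\tilde Tg=f$. The state $(1,1)$ moves to $(1,-1)$, so the equation holds there. The state $(0,v,w)$ moves to $(v,v)$ with probability $\alpha_w$ and otherwise to $(0,-v,w)$, which gives $\tilde Tg=g$. Finally,
\[
\tilde Tg(1,-1)=\beta-\beta\int_{(0,\infty)}\varphi(w/s)\Big(1+\frac{\alpha_w}{2-\alpha_w}\Big)Q(\ud w)=\beta-2.
\]
The remaining states follow by symmetry. Since $\langle f,g\rangle_{\tilde\pi}=(\beta-\frac12)\var_\pi(f)$, the claim follows from \eqref{eq:poisson}.
\end{proof}

\begin{example}\label{ex:reversal}
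For the Metropolis rule,
\begin{equation}\label{eq:chiM}
\chi(t)=t\quad(t\le1),\qquad \chi(t)=\frac t{2t-1}\quad(t\ge1).
\end{equation}
Fix $s<1$. The map $w\mapsto\chi(w/s)$ is strictly convex on $[s,\infty)$. Hence, among weight distributions supported there, the order of Theorem \ref{thm:av} is \emph{reversed}, and the marginal algorithm is the worst of all.

For $M>1$ let $Q_{s,M}$ be the weight distribution on $\{s,M\}$. It gives mass $(1-s)/(M-s)$ to $M$, so $1-\chi_{Q_{s,M}}(s)=(1-s)/(2M-s)$. Applying \eqref{eq:three} to $\delta_1$ and to $Q_{s,M}$ yields
\[
\var(f,T)=2(1-s)\var_\pi(f),\qquad \var(f,\tilde T)=\frac{\var(f,T)}{2M-1}.
\]
The variance of the weight is $(1-s)(M-1)$. The gain can therefore be arbitrarily large while the variance of the noise is arbitrarily small.
\end{example}

\begin{rem}\label{rem:homogeneous}
Noise which does not depend on the state can help too. Keep the Metropolis rule, and use at all three positions a law $Q\ne\delta_1$ supported in an interval $[w_0,w_0/s]$. Note that then $w_0\ge s$. Moves into $0$ are always accepted, and a move out of $(0,v,w)$ is accepted with probability $\int(su/w)Q(\ud u)=s/w$. So the same $g$ solves the Poisson equation, \eqref{eq:three} still holds, and $\var(f,\tilde T)<\var(f,T)$.
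\end{rem}

\section{Main results: Ordering lifted pseudo-marginal MCMC}\label{sec:main}

Our first two results say that Proposition \ref{prop:three} decides what can happen on any state space. Their proofs are given in Section \ref{sec:proofs}.

\begin{thm}\label{thm:rules}
For an acceptance rule $\varphi$, the following are equivalent.
\begin{enumerate}
\item For every lifted algorithm and any two exact approximations of it with $Q_z^{(1)}\lecx Q_z^{(2)}$ for all $z$,
\[
\var_\lambda(f,\tilde T_1)\le\var_\lambda(f,\tilde T_2)\qquad\text{for all }f\in L^2_{\Z}(\pi),\ \lambda\in[0,1).
\]
\item For every lifted algorithm and every exact approximation of it, $\var_\lambda(f,T)\le\var_\lambda(f,\tilde T)$ for all such $f$ and $\lambda$.
\item The transmission function $\chi$ is concave on $[0,\infty)$.
\end{enumerate}
Among these rules there is a pointwise largest one, namely
\[
\varphi_*(t):=\frac{2t}{1+t+\max\{1,t\}}.
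\]
\end{thm}

\begin{rem}
Barker's rule has $\chi(t)=t/(1+2t)$, so it preserves the order. But $\varphi_*(1)=2/3$. With any rule that preserves the order, the guided walk therefore turns round with probability at least $1/3$ per step, even on a flat target. The long runs for which the algorithm was designed are only available with rules that break the order.
\end{rem}

For the rest of this section we use the Metropolis rule.

\begin{defn}
With $\chi$ as in \eqref{eq:chiM}, the \emph{gain} of a weight distribution $Q$ is
\[
G(Q):=\max\Big\{1,\ \sup_{0<s<1}\frac{(1-s)\chi_Q(s)}{1-\chi_Q(s)}\Big\}.
\]
\end{defn}

The denominator is positive because $Q\ne\delta_s$. Note that $G(\delta_1)=1$.

\begin{thm}\label{thm:gain}
Let $T$ be a lifted algorithm with the Metropolis rule and let $\tilde T$ be an exact approximation of it. Let $f\in L^2_{\Z}(\pi)$ and $\lambda\in[0,1)$.
\begin{enumerate}
\item If $G(Q_z)\le K<\infty$ for all $z$, then $\var_\lambda(f,T)\le K\var_\lambda(f,\tilde T)$.
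\item If $Q_z$ does not depend on $z$, then $\var_\lambda(f,T)\le2\var_\lambda(f,\tilde T)$.
\end{enumerate}
The constant in \textup{(a)} is sharp for every weight distribution $Q$: if $1\le K<G(Q)$, then $\var(f,T)>K\var(f,\tilde T)$ for one of the guided walks of Proposition \ref{prop:three}.
\end{thm}

\begin{rem}
Let $\mathcal Q$ be any class of weight distributions containing $\delta_1$. The largest variance reduction available with weights from $\mathcal Q$, over all targets, proposals and velocity updates, is thus exactly $\sup_{Q\in\mathcal Q}G(Q)$. No moment or ergodicity assumptions are involved.
\end{rem}

The quantity $1-\chi(w/s)$ is within a factor of two of $|w-s|/\max\{w,s\}$. So $G(Q)$ is large precisely when, for some $s<1$, the mean of this relative distance is much smaller than $1-s$. In other words, a helpful estimator usually returns the value of a \emph{different} density, and achieves unbiasedness through rare large corrections. Russian roulette estimators \cite{lyne} can have this form. The next result, proved in Appendix \ref{app:roulette}, shows that they let the algorithm move at the speed it would have on the other density.

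\begin{thm}\label{thm:roulette}
Let $T_0=P_0R$ be a lifted algorithm with the Metropolis rule, target $\pi_0$, proposal $q$ and acceptance ratio $r_0$. Suppose that $\tau_0:=\tau(T_0)<\infty$ and that
\[
\int q(x,\ud y)\min\{1,r_0(x,y)\}\ge\alpha_0>0\qquad\text{for all }x.
\]
Let $\pi(\ud x)\propto h(z)\pi_0(\ud x)$, where $1<h\le H$, and let $T$ be the lifted algorithm for $\pi$ with the same $q$ and $R$. Let $Y_z\in(1,H]$ be an unbiased estimator of $h(z)$, possibly $h(z)$ itself, and let $B$ be an independent Bernoulli variable with mean $p\in(0,1/2]$. Then the exact approximation of $T$ with weights
\begin{equation}\label{eq:roulette}
W_z:=\frac1{h(z)}\Big(1+\frac Bp(Y_z-1)\Big)
\end{equation}
satisfies
\[
\tau(\tilde T)\le\frac H{\alpha_0}\Big(100\,p\,\tau_0^2+\frac{12}p\Big).
\]
In particular, $p=1/(4\tau_0)$ gives $\tau(\tilde T)\le73H\tau_0/\alpha_0$.
\end{thm}

No regularity of $h$ is required. The marginal algorithm $T$ satisfies no bound of this kind: in Section \ref{sec:rough} its relaxation time is at least of order $\tau_0^2$.

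\section{Variational formulae for the asymptotic variance}\label{sec:variational}

As in \cite{cps,av16}, we start from the identity
\begin{equation}\label{eq:bellman}
\langle f,A^{-1}f\rangle=\sup_g\big[2\langle f,g\rangle-\langle g,Ag\rangle\big],
\end{equation}
valid for a bounded, positive and invertible self-adjoint operator $A$. For a $\mu$-reversible kernel $\Pi$ and $\lambda\in[0,1]$, let $\cE_{\lambda\Pi}(g):=\langle g,(I-\lambda\Pi)g\rangle_\mu$. For a product of two kernels, the role of this Dirichlet form is taken by the form of the Cayley transform,
\[
\cC_{\lambda\Pi}(g):=\big\langle g,(I-\lambda\Pi)(I+\lambda\Pi)^{-1}g\big\rangle_\mu,\qquad\lambda\in[0,1).
\]
The following elementary lemma can be seen as a variational version of the monotonicity results in \cite{mdo,al}.

\begin{lem}\label{lem:cayley}
Let $\Pi,\Pi_1,\Pi_2$ be $\mu$-reversible kernels and let $\lambda\in[0,1)$. With suprema over $L^2(\mu)$:
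\begin{enumerate}
\item $\cC_{\lambda\Pi}(g)=\sup_\psi\big[\frac12\cE_{\lambda\Pi}(\psi)-\|\psi-g\|_\mu^2\big]$.
\item If $f\in L^2(\mu)$ is centred and $\Pi_2f=f$, then
\[
\var_\lambda(f,\Pi_1\Pi_2)=\lim_{\lambda'\uparrow1}\ \sup_g\big[2\langle f,g\rangle_\mu-\cC_{\lambda\Pi_1}(g)-\cC_{\lambda'\Pi_2}(g)\big].
\]
\end{enumerate}
\end{lem}

\begin{proof}
The bracket in (a) equals $2\langle g,\psi\rangle_\mu-\frac12\langle\psi,(I+\lambda\Pi)\psi\rangle_\mu-\|g\|_\mu^2$. By \eqref{eq:bellman} its supremum is $2\langle g,(I+\lambda\Pi)^{-1}g\rangle_\mu-\|g\|_\mu^2=\cC_{\lambda\Pi}(g)$.

For (b), put $A_1:=\lambda\Pi_1$ and $A_2:=\lambda'\Pi_2$. Then
\[
(I+A_1)^{-1}(I-A_1)+(I-A_2)(I+A_2)^{-1}=2(I+A_1)^{-1}(I-A_1A_2)(I+A_2)^{-1}.
\]
By \eqref{eq:bellman}, the supremum in (b) equals
\begin{equation}\label{eq:words}
\tfrac12\big\langle f,(I+A_2)(I-A_1A_2)^{-1}(I+A_1)f\big\rangle_\mu.
\end{equation}
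Since $\|A_1A_2\|\le\lambda<1$, this is continuous up to $\lambda'=1$. There, using $\Pi_2f=f$, it equals $\langle f,(I-\lambda\Pi_1\Pi_2)^{-1}(I+\lambda\Pi_1\Pi_2)f\rangle_\mu=\var_\lambda(f,\Pi_1\Pi_2)$.
\end{proof}

A first consequence is that the familiar square root limit on acceleration \cite{clp}, \cite[Theorem 1.3]{chatterjee} also applies to acceleration by noise.

\begin{cor}\label{cor:sqrt}
For any acceptance rule, any $f\in L^2_{\Z}(\pi)$ and any $\lambda\in[0,1)$, we have $\var_\lambda(f,T)\le8\tau(\tilde T)^2\var_\pi(f)$.
\end{cor}

\begin{proof}
Let $g\in L^2(\pi)$, regarded also as a function of $(x,w)$. Suppose first that $\varphi$ is concave, as the Metropolis rule is. Jensen's inequality then gives $\cE_{\tilde P}(g)\le\cE_P(g)$, so
\[
\|g-\tilde Tg\|_{\tilde\pi}^2\le2\|g-\tilde Pg\|_{\tilde\pi}^2+2\|g-Rg\|_\pi^2\le4\big(\cE_P(g)+\cE_R(g)\big).
\]
Also $\cC_{\lambda\Pi}\ge\frac12\cE_\Pi$, because $(1-\lambda t)/(1+\lambda t)\ge(1-t)/2$ on $[-1,1]$. Hence $\cC_{\lambda P}(g)+\cC_{\lambda'R}(g)\ge\var_\pi(g)/(8\tau(\tilde T)^2)$, and Lemma \ref{lem:cayley}(b) gives the claim.
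\end{proof}

\noindent The proof uses concavity of $\varphi$, and Corollary \ref{cor:sqrt} is asserted only for concave acceptance rules. We use it only for the Metropolis rule, in Section \ref{sec:rough}.

\section{Proofs by reduction to a single proposal}\label{sec:proofs}

By Lemma \ref{lem:cayley}(b), we need to bound $\cC_{\lambda\tilde P}(g)$ by a multiple of $\cC_{\lambda P}(g)$ for functions $g$ of $x$ alone. Unlike Dirichlet forms, these forms are not integrals over transitions. We show that the comparison can nevertheless be made one proposal at a time.

For $a,b>0$ put
\[
c(a,b):=a\varphi(b/a),\qquad \hat c(a,b):=\frac{c(a,b)}{2-\varphi(b/a)-\varphi(a/b)}\in(0,\infty],
\]
and let $c(a,b):=0$ if $ab=0$. Both functions are symmetric and homogeneous of degree one, and $c(a,b)\le\min\{a,b\}$. For the Metropolis rule, $\hat c(a,b)=ab/|a-b|$.

Let $W\sim Q$ and $U\sim Q'$ be independent weights. For $d\in\R$, and for $\eta=\eta(W)$ and $\zeta=\zeta(U)$ with $\E[W\eta^2]$ and $\E[U\zeta^2]$ finite, define
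\begin{equation}\label{eq:J}
J:=\E\big[\tfrac12c(aW,bU)(d+\eta-\zeta)^2-aW\eta^2-bU\zeta^2\big].
\end{equation}
Note that $J\le0$ if $d=0$ or $ab=0$. We call $(Q,Q')$ \emph{$K$-admissible} if
\begin{equation}\label{eq:admissible}
J\le K\hat c(a,b)d^2
\end{equation}
for all $a,b>0$ with $\hat c(a,b)<\infty$ and all such $d,\eta,\zeta$.

\begin{lem}\label{lem:glue}
Let $K\ge1$, and suppose that $(Q_x,Q_y)$ is $K$-admissible for all $x,y$. Then, for all $\lambda\in[0,1)$,
\begin{enumerate}
\item $\cC_{\lambda\tilde P}(g)\le K\cC_{\lambda P}(g)$ for all $g\in L^2(\pi)$;
\item $\var_\lambda(f,T)\le K\var_\lambda(f,\tilde T)$ for all $f\in L^2_{\Z}(\pi)$.
\end{enumerate}
\end{lem}

\begin{proof}
Norms and inner products are those of $L^2(\tilde\pi)$, which contains $L^2(\pi)$ isometrically. Write $g=k+\lambda Pk$ with $k\in L^2(\pi)$, so that $\cC_{\lambda P}(g)=\|k\|^2-\lambda^2\|Pk\|^2$. Substituting $\psi=k+\xi$ in Lemma \ref{lem:cayley}(a) gives
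\begin{equation}\label{eq:F}
\cC_{\lambda\tilde P}(g)=\sup_{\xi\in L^2(\tilde\pi)}F_\xi(\lambda)-\lambda^2\|Pk\|^2,
\end{equation}
where, with $k$ now held fixed,
\[
F_\xi(t):=\tfrac12\cE_{t\tilde P}(k+\xi)-\|\xi\|^2+2t\langle\xi,Pk\rangle.
\]
The function $F_\xi$ is affine, and $F_\xi(0)=\frac12\|k+\xi\|^2-\|\xi\|^2\le\|k\|^2$. We next bound $F_\xi(1)$.

Let $\alpha_{xy}:=\varphi(r(x,y))$, and define
\begin{align*}
k_{xy}&:=\alpha_{xy}k(y)+(1-\alpha_{xy})k(x),\\
V&:=\int\pi(\ud x)q(x,\ud y)\,\alpha_{xy}(1-\alpha_{xy})\big(k(x)-k(y)\big)^2.
\end{align*}
Then $Pk(x)=\int q(x,\ud y)k_{xy}$. By Jensen's inequality and the invariance of $\pi$,
\begin{equation}\label{eq:V}
\|Pk\|^2\le\int\pi(\ud x)q(x,\ud y)k_{xy}^2=\pi\big(P(k^2)\big)-V=\|k\|^2-V.
\end{equation}
For each pair $(x,y)$, let $J_{xy}$ be \eqref{eq:J} with $a=a(x,y)$, $b=a(y,x)$, $W\sim Q_x$, $U\sim Q_y$ and
\[
\eta=\xi(x,W)-k_{xy},\qquad\zeta=\xi(y,U)-k_{yx},\qquad d=(2-\alpha_{xy}-\alpha_{yx})\big(k(x)-k(y)\big).
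\]
The integrability conditions on $\eta$ and $\zeta$ hold after changing $\xi$ on a null set. These choices give
\[
d+\eta-\zeta=(k+\xi)(x,W)-(k+\xi)(y,U),
\]
and therefore
\[
\cE_{\tilde P}(k+\xi)=\frac12\int\E\big[c(aW,bU)(d+\eta-\zeta)^2\big]\,\ud\nu.
\]
By the symmetry of $\nu$ and by \eqref{eq:V},
\[
\frac12\int\E\big[aW\eta^2+bU\zeta^2\big]\,\ud\nu=\int a\,\E[W\eta^2]\,\ud\nu=\|\xi\|^2-2\langle\xi,Pk\rangle+\|k\|^2-V.
\]
Together these identities show that
\[
F_\xi(1)=\|k\|^2-V+\frac12\int J_{xy}\,\ud\nu.
\]

We claim that
\[
J_{xy}\le K\big[a\alpha_{xy}(1-\alpha_{xy})+b\alpha_{yx}(1-\alpha_{yx})\big]\big(k(x)-k(y)\big)^2.
\]
If $ab>0$ and $\hat c(a,b)<\infty$, this is \eqref{eq:admissible}, because $a\alpha_{xy}=b\alpha_{yx}=c(a,b)$. Otherwise $ab=0$ or $d=0$, so $J_{xy}\le0$. Integrating the claim gives $F_\xi(1)\le\|k\|^2+(K-1)V$.

Since $F_\xi$ is affine, the same bound holds for $F_\xi(\lambda)$. By \eqref{eq:F},
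\[
\cC_{\lambda\tilde P}(g)\le\cC_{\lambda P}(g)+(K-1)V,
\]
and $V\le\cC_{\lambda P}(g)$ by \eqref{eq:V}. This proves (a).

For (b), take $f$ centred and note that $\cC_{\lambda'\tilde R}(g)=\cC_{\lambda'R}(g)$ for $g\in L^2(\pi)$. In Lemma \ref{lem:cayley}(b) for $\tilde T$, restrict the supremum to functions $g/K$ with $g\in L^2(\pi)$. By (a) and $K\ge1$, the bracket is then at least
\[
K^{-1}\big[2\langle f,g\rangle-\cC_{\lambda P}(g)-\cC_{\lambda'R}(g)\big].
\]
Now apply Lemma \ref{lem:cayley}(b) to $T$.
\end{proof}

It remains to establish admissibility. We shall repeatedly use the inequality
\begin{equation}\label{eq:square}
\beta(e+e')^2-e^2\le\frac\beta{1-\beta}\,e'^2,\qquad0\le\beta<1,\quad e,e'\in\R,
\end{equation}
obtained by maximising over $e$. The next lemma bounds $J$ using the law of only one of the two weights. Define
\[
\theta_Q(s):=\frac{s\chi_Q(s)}{1-\chi_Q(s)+s\chi_Q(s)}\in(0,1],\qquad s>0.
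\]

\begin{lem}\label{lem:envelope}
Let $\theta:[0,\infty)\to[0,\infty)$ be concave, with $\theta\ge\theta_Q$ on $(0,\infty)$. If $a=1$, $b=t>0$ and $\theta(t)<1$, then for every $Q'$,
\[
J\le\frac{\theta(t)}{1-\theta(t)}\,d^2.
\]
\end{lem}

\begin{proof}
Put $Y:=d+\eta$, $m:=\E[WY]$ and $\sigma^2:=\E[W(Y-m)^2]$. Since $\E W=1$, we have $\E[W(Y-\ell)^2]=\sigma^2+(m-\ell)^2$ for all $\ell\in\R$. We first show that
\begin{equation}\label{eq:fixed}
\tfrac12\E\big[c(W,s)(Y-e)^2\big]-se^2\le\sigma^2+\theta(s)m^2\qquad\text{for all }s\ge0,\ e\in\R.
\end{equation}
This is trivial for $s=0$. The left side is always at most $\E[WY^2]=\sigma^2+m^2$, which settles the case $\chi_Q(s)=1$, where $\theta(s)\ge1$.

Suppose then that $\chi_Q(s)<1$, and let $\ell\in\R$. On $\{W>0\}$, inequality \eqref{eq:square} with $\beta=c(W,s)/(2W)$ gives
\[
\tfrac12c(W,s)(Y-e)^2-W(Y-\ell)^2\le\frac{Wc(W,s)}{2W-c(W,s)}(\ell-e)^2=s\chi(W/s)(\ell-e)^2.
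\]
On $\{W=0\}$ the two outer expressions vanish. Take expectations and apply \eqref{eq:square} with $\beta=\chi_Q(s)$. The left side of \eqref{eq:fixed} is then at most
\[
\sigma^2+(m-\ell)^2+\frac{s\chi_Q(s)}{1-\chi_Q(s)}\,\ell^2.
\]
The minimum over $\ell$ is $\sigma^2+\theta_Q(s)m^2$, which proves \eqref{eq:fixed}.

By independence, we may apply \eqref{eq:fixed} conditionally on $U$, with $s=tU$ and $e=\zeta$. Jensen's inequality gives $\E\theta(tU)\le\theta(t)$, and $\E[W\eta^2]=\sigma^2+(m-d)^2$. Hence
\[
J\le\theta(t)m^2-(m-d)^2.
\]
A last use of \eqref{eq:square} completes the proof.
\end{proof}

When the two weights have the same law, a different argument gives a universal constant.

\begin{lem}\label{lem:same}
For the Metropolis rule, $(Q,Q)$ is $2$-admissible for every $Q$.
\end{lem}

\begin{proof}
By symmetry and homogeneity, take $a=1$ and $b=t\in(0,1)$. Let
\[
C:=\min\{W,tU\},\qquad N:=\E[W\eta^2]+\E[tU\zeta^2],\qquad\gamma^2:=\E\Big[\frac{C^2}{tWU};\,WU>0\Big].
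\]
We show below that $\gamma\le(1+t)/2$. By the Cauchy--Schwarz inequality and independence,
\[
|\E[C\eta\zeta]|\le\gamma\big(\E[W\eta^2]\,\E[tU\zeta^2]\big)^{1/2}\le\gamma N/2,
\]
so $\E[C(\eta-\zeta)^2]\le(1+\gamma)N$. Using \eqref{eq:square} with $\beta=(1+\gamma)/2$,
\[
J\le\E\Big[C\Big(\frac{(d+\eta-\zeta)^2}2-\frac{(\eta-\zeta)^2}{1+\gamma}\Big)\Big]\le\frac{\E C}{1-\gamma}\,d^2\le\frac{2t}{1-t}\,d^2=2\hat c(1,t)d^2.
\]

To bound $\gamma$ we may assume that $W,U>0$, since conditioning on this event keeps them independent and identically distributed and does not decrease $\gamma$. Let $L:=-\log t$ and $D:=\log W-\log U$. As $D$ is symmetric, $\gamma^2=\E\,\omega(|D|)$, where
\[
\omega(y):=\tfrac12\big(e^{-|y+L|}+e^{-|y-L|}\big).
\]
The function $\omega$ is convex on $[0,L]$, and convex and decreasing on $[L,\infty)$. Moreover $\omega(0)=t$, $\omega(L)=t+\frac12(1-t)^2$ and $\omega(2L)\le t$. Consequently
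\[
\omega(y)\le t+\tfrac12(1-t)^2\operatorname{dist}(y/L,2\mathbb Z),\qquad y\ge0.
\]
Colour the real line in alternating black and white intervals of length $L$, with an independent shift uniform on $[0,2L)$. Two points at distance $y$ receive different colours with probability $\operatorname{dist}(y/L,2\mathbb Z)$. Given the colouring, the colours of $\log W$ and $\log U$ are independent and identically distributed, so they differ with probability at most $1/2$. Hence $\gamma^2\le t+\frac14(1-t)^2=\frac14(1+t)^2$.
\end{proof}

To compare two noisy algorithms we use martingale couplings, as in \cite{av16}. Observe that an exact approximation $\tilde T_1$ is itself a lifted algorithm, with position $(z,w)$, target $\tilde\pi_1$ and proposal $q(x,\ud y)Q^{(1)}_y(\ud u)$.

\begin{lem}\label{lem:nested}
For each $z$, let $W^{(1)}_z\sim Q_z^{(1)}$ and $W_z^{(2)}\sim Q_z^{(2)}$ satisfy $\E[W_z^{(2)}\mid W_z^{(1)}]=W_z^{(1)}$, with joint law measurable in $z$. Then $\tilde T_1$ has an exact approximation $\breve T$ such that $\var_\lambda(f,\breve T)=\var_\lambda(f,\tilde T_2)$ for all $f\in L^2_{\Z}(\pi)$. If $W_z^{(2)}\le MW_z^{(1)}$ for all $z$, the weights of $\breve T$ can be taken to be at most $M$.
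\end{lem}

\begin{proof}
At position $(z,w)$, use the conditional law of $W_z^{(2)}/w$ given $W_z^{(1)}=w$. It has a jointly measurable version because the variables are real. Use $\delta_1$ instead at $w=0$, and on the null set where this law fails to have mean one or to obey the bound $M$. Since $W_z^{(2)}=0$ almost surely on $\{W_z^{(1)}=0\}$, the product of the two proposed weights has law $Q_z^{(2)}$. The acceptance probability of $\breve T$ depends on the weights only through their products. Hence, at stationarity, $x$ and the product of the weights form a stationary chain with kernel $\tilde T_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rules}]
Taking $Q_z^{(1)}=\delta_1$ shows that (a) implies (b). If (b) holds, Proposition \ref{prop:three} gives $\chi_Q(s)\le\chi(1/s)$ for all $Q$ and all $s>0$. For two-point laws $Q$, this is (c).

Assume (c). Being concave and non-negative on $[0,\infty)$, the function $\chi$ is non-decreasing. Since $\varphi(1/t)\le1/t$, we have $\chi(t)\le1/(2-1/t)$ for $t\ge1$. Letting $t\to\infty$ shows that
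\begin{equation}\label{eq:half}
\chi\le1/2.
\end{equation}
By Jensen's inequality $\chi_Q(s)\le\chi(1/s)$, so by \eqref{eq:chi},
\[
\frac1{\theta_Q(s)}\ge1+\frac1s\Big(\frac1{\chi(1/s)}-1\Big)=\frac2{\varphi(s)}-\frac1s=\frac1{\chi(s)}.
\]
Thus Lemma \ref{lem:envelope} applies with $\theta=\chi$. Since $\chi(t)/(1-\chi(t))=\hat c(1,t)$, every pair of weight distributions is $1$-admissible, and Lemma \ref{lem:glue} gives (b).

To deduce (a) from (b), we use the measurable version of Strassen's theorem \cite[Theorem 1.3]{lv}. It states that two measurable families of integrable laws which are pointwise convex ordered admit a measurable family of martingale couplings. Then (a) follows by applying (b) to $\tilde T_1$ and the approximation $\breve T$ of Lemma \ref{lem:nested}.

Finally, \eqref{eq:half} and \eqref{eq:chi} give $\varphi(t)\le2t/(2t+1)$, and hence also $\varphi(t)=t\varphi(1/t)\le2t/(2+t)$. So $\varphi\le\varphi_*$. The function $\varphi_*$ is an acceptance rule, and its transmission function $\min\{t/(1+t),1/2\}$ is concave.
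\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
For (a), we check that $(Q,Q')$ is $K$-admissible whenever both laws have gain at most $K$. By symmetry and homogeneity, take $a=1$ and $b=t\in(0,1)$. As $K\ge1$, the function
\[
\theta(s):=\frac{Ks}{1-s+Ks}
\]
is concave on $[0,\infty)$. For $s\ge1$ we have $\theta(s)\ge1\ge\theta_Q(s)$. For $s<1$,
\[
\frac{\theta_Q(s)}{1-\theta_Q(s)}=\frac{s\chi_Q(s)}{1-\chi_Q(s)}\le\frac{Ks}{1-s}=\frac{\theta(s)}{1-\theta(s)},
\]
so again $\theta(s)\ge\theta_Q(s)$. Lemma \ref{lem:envelope} gives $J\le Ktd^2/(1-t)=K\hat c(1,t)d^2$, and (a) follows from Lemma \ref{lem:glue}.

Claim (b) follows from Lemmas \ref{lem:same} and \ref{lem:glue}. For sharpness, Proposition \ref{prop:three} gives
\[
\frac{\var(f,T)}{\var(f,\tilde T)}=\frac{(1-s)\chi_Q(s)}{1-\chi_Q(s)},\qquad0<s<1.\qedhere
\]
\end{proof}

\begin{rem}
The proofs also cover the alternation of two kernels $P_1$ and $P_2$ which are both replaced by pseudo-marginal kernels with the same weight distributions, as in a two-block Metropolis-within-Gibbs scan. Indeed, when $\lambda'=\lambda$, twice \eqref{eq:words} is the discounted variance of the alternating chain considered in \cite{mdo,al}. Applying Lemma \ref{lem:glue}(a) to both kernels gives the two inequalities of Theorem \ref{thm:gain} for this variance, for every $f\in L^2(\pi)$.
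\end{rem}

\section{Applications}\label{sec:applications}

We revisit the three applications of Theorem \ref{thm:av} given in \cite[Section 6]{av16}, and then exhibit a quadratic speed-up. The Metropolis rule is used throughout.

\subsection{Extremal weight distributions}

In the reversible case, the best weight distribution on $[0,M]$ is $\delta_1$. For lifted algorithms the possible gain is controlled by a ratio of stop-loss moments.

\begin{prop}\label{prop:extremal}
If $W\sim Q\ne\delta_1$, then
\[
G(Q)\le1+2\,\frac{\E[(W-1)_+^2]}{\E[(W-1)_+]}.
\]
In particular, if all weights are at most $M$, then
\[
\var_\lambda(f,T)\le(2M-1)\var_\lambda(f,\tilde T),\qquad f\in L^2_{\Z}(\pi),\ \lambda\in[0,1),
\]
and $2M-1$ is the best possible constant.
\end{prop}

\begin{proof}
We may assume that $\E W^2<\infty$. For $0<s\le1$ let $\mu_s$ be the law proportional to $(w-s)_+Q(\ud w)$, and let $m_s$ be its mean. For $w>s$ we have $1-\chi(w/s)=(w-s)/(2w-s)$. Since $\E[(W-s)_+]\ge1-s$, Jensen's inequality gives, for $s<1$,
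\[
1-\chi_Q(s)\ge(1-s)\int\frac{\mu_s(\ud w)}{2w-s}\ge\frac{1-s}{2m_s-s}.
\]
This rearranges to $(1-s)\chi_Q(s)/(1-\chi_Q(s))\le2m_s-1$. The density of $\mu_1$ with respect to $\mu_s$ is non-decreasing, so
\[
m_s\le m_1=1+\E[(W-1)_+^2]/\E[(W-1)_+].
\]
This proves the first claim. If $W\le M$ then $m_1\le M$, and Theorem \ref{thm:gain}(a) applies. Example \ref{ex:reversal} attains the constant.
\end{proof}

By contrast, the weight on $\{0,M\}$ produced by a single simulation in approximate Bayesian computation (ABC) has $\chi_Q(s)=1/(2M-s)$ for $s<1$. Its gain is one, so it never helps.

\subsection{Averaging and stratification}

For each $z$ let $W_z(1),\ldots,W_z(N)$ be exchangeable weights, and let $\tilde T_n$ use the average of the first $n$. In the reversible case the asymptotic variance is non-increasing in $n$ \cite{av16}, and \cite{stl} limits how fast it can fall. For lifted algorithms it can rise, but at most linearly.

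\begin{cor}
For $n\le N$, $f\in L^2_{\Z}(\pi)$ and $\lambda\in[0,1)$,
\[
\var_\lambda(f,\tilde T_N)\le\Big(\frac{2N}n-1\Big)\var_\lambda(f,\tilde T_n).
\]
For $n=1$ the constant is sharp. With independent weights, the ratio $\var(f,\tilde T_N)/\var(f,\tilde T_n)$ can be arbitrarily close to $N/n$.
\end{cor}

\begin{proof}
The averages satisfy $\E[\bar W_n\mid\bar W_N]=\bar W_N$ and $\bar W_n\le(N/n)\bar W_N$. The inequality therefore follows from Lemma \ref{lem:nested} and Proposition \ref{prop:extremal}.

For the other claims we use Example \ref{ex:reversal}. First let the weights at $0$ be a uniformly random permutation of $(M,s,\ldots,s)$, with $M=N-(N-1)s$. Then $\bar W_N=1$, and the ratio for $n=1$ is $2M-1$, which tends to $2N-1$ as $s\downarrow0$.

Next let the weights be independent with law $Q_{s,M}$, and put $\epsilon:=(1-s)/(M-s)$. Then $\bar W_n=s$ with probability $(1-\epsilon)^n$, and otherwise $\bar W_n\ge M/n$. As $M\to\infty$ we get $1-\E\chi(\bar W_n/s)\sim n\epsilon/2$. By \eqref{eq:three}, $\var(f,\tilde T_n)\sim n\epsilon\var_\pi(f)$.
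\end{proof}

\begin{rem}
Stratifying an ABC estimator always helps in the reversible case \cite[Section 6.2]{av16}, but it can hurt here. In Example \ref{ex:reversal}, suppose that the ABC acceptance region at $0$ is the union of half of $N$ equally likely strata. The stratified estimator is then exact. With independent simulations, $NW/2$ is binomial with parameters $N$ and $1/2$, and a Taylor expansion gives
\[
\chi_Q(s)=\chi(1/s)+\frac{2s}{(2-s)^3N}+o(1/N).
\]
By \eqref{eq:three}, independent simulations give the smaller asymptotic variance for all large even $N$.
\end{rem}

\subsection{Rough targets}\label{sec:rough}

Let $\X=(\mathbb Z/n\mathbb Z)\times\{-1,1\}$ with $n\ge3$. Use the proposal $(z,v)\mapsto(z+v,-v)$, and let $R$ reverse $v$ with probability $1-1/n$, as in \cite{dhn}. Let $\pi(z,v)\propto h(z)\in(1,H]$. Suppose that $h$ is rough, in the sense that for some $\delta>0$,
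\[
\frac{\min\{h(z),h(z+1)\}}{\max\{h(z),h(z+1)\}}\le1-\delta\qquad\text{for all }z.
\]
For even $n$, for instance, $h$ may alternate between $2$ and $3$. Guided walks on such targets are also discussed in \cite{vm}.

\begin{prop}
For the weights \eqref{eq:roulette} with $Y_z=h(z)$ and $p=1/(2n)$, we have $\tau(\tilde T)\le37Hn$, and hence
\[
\var(f,\tilde T)\le74Hn\,\var_\pi(f)\qquad\text{for all }f:\X\to\R.
\]
On the other hand, if $f(z)$ is the distance from $z$ to $0$ on the cycle, then
\[
\var(f,T)\ge\frac{\delta n^2}{24H}\var_\pi(f),\qquad\text{so that}\qquad\tau(T)\ge\frac{\delta n^2}{48H}.
\]
\end{prop}

\begin{proof}
Let $\pi_0$ be uniform, so that $\alpha_0=1$. The operator $T_0$ preserves the functions of $v$ and their orthogonal complement. On centred functions of $v$, the operator $I-T_0$ is multiplication by $2/n$. On the complement, $T_0$ is within $2/n$ in norm of the unitary shift $g(z,v)\mapsto g(z+v,v)$. The eigenvalues of the shift there are $n$th roots of unity other than $1$, and these lie at distance at least $4/n$ from $1$. Thus $\tau_0=n/2$, and Theorem \ref{thm:roulette} gives the first claim.

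The kernel $P$ is a direct sum of two-state chains on the pairs $\{(z,1),(z+1,-1)\}$. Each has second eigenvalue at least $-(1-\delta)$. Since $f$ changes by at most one per step,
\[
\lim_{\lambda\uparrow1}\cC_{\lambda P}(\bar f)\le\frac{\cE_P(f)}\delta\le\frac1{2\delta},\qquad\lim_{\lambda'\uparrow1}\cC_{\lambda'R}(\bar f)=0.
\]
The chain $T$ is finite and irreducible, so \eqref{eq:poisson} applies. Optimising over multiples of $\bar f$ in Lemma \ref{lem:cayley}(b) gives $\var(f,T)\ge2\delta\var_\pi(f)^2$. Finally $\pi\ge\pi_0/H$, so $\var_\pi(f)\ge\var_{\pi_0}(f)/H\ge n^2/(48H)$.
\end{proof}

By Corollary \ref{cor:sqrt}, every exact approximation of this $T$ has relaxation time at least $n\sqrt{\delta/(192H)}$. For fixed $H$ and $\delta$, the weights \eqref{eq:roulette} are therefore optimal among all non-negative unbiased estimators, up to a constant factor. They evaluate $h$ only once in $2n$ steps on average.

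\section{Discussion and perspectives}\label{sec:discussion}

For reversible pseudo-marginal algorithms, the marginal algorithm is the ideal which better estimators approach. For lifted algorithms with the Metropolis rule it need not be, because the dynamics follow the typical value of the estimator while the invariant law is set by its mean. Theorem \ref{thm:gain}(b) shows that the common simplifying assumption of state-independent noise \cite{dpdk,sherlock} hides this effect, up to a factor of two.

Theorem \ref{thm:roulette} requires a surrogate $\pi_0$ on which the lifted algorithm is fast. Such a surrogate can also be exploited by importance sampling correction \cite{vhf}, and we do not claim that the pseudo-marginal algorithm is superior to that method. What the theorem shows is that changing only the estimator is enough, and that the output need not be reweighted.

Some questions remain open. The best constant in Theorem \ref{thm:gain}(b) lies in $(1,2]$ by Remark \ref{rem:homogeneous}, but we have not determined it. For the Metropolis rule, Lemma \ref{lem:nested} and Theorem \ref{thm:gain}(a) compare any two convex ordered families of estimators, but the resulting constant need not be sharp when both are noisy. Finally, Lemma \ref{lem:cayley} is specific to products of two reversible kernels, and Lemmas \ref{lem:envelope} and \ref{lem:same} use the independence of successive estimates. Longer scans and correlated estimates would need other arguments.

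\appendix

\section{Proof of Theorem \ref{thm:roulette}}\label{app:roulette}

We use the coordinate $u=h(z)w$ in place of $w$. Its proposal law is $(1-p)\delta_1+p\Lambda_z$, where $\Lambda_z$ is a law on $(1,H/p]$. A proposal from $(x,u)$ to $(y,u')$ is accepted with probability $\min\{1,r_0(x,y)u'/u\}$. The invariant law is proportional to
\[
m(\ud x\times\ud u):=\pi_0(\ud x)\big[(1-p)\delta_1(\ud u)+pu\,\Lambda_z(\ud u)\big].
\]
Write $\|\cdot\|$ for the norm of $L^2(m)$ and $\|\cdot\|_0$ for that of $L^2(\pi_0)$. Let $g\in L^2(m)$ be centred, and put
\[
f:=g-\tilde Tg,\qquad g_0:=g(\cdot,1),\qquad f_0:=f(\cdot,1),\qquad\ell:=\pi_0(g_0).
\]
By the invariance of $m$,
\begin{equation}\label{eq:D}
D:=\int m(\ud\omega)\tilde T(\omega,\ud\omega')\big(g(\omega)-g(\omega')\big)^2=2\langle f,g\rangle_m\le2\|f\|\|g\|.
\end{equation}
We bound $g-\ell$ separately on $\{u=1\}$ and on $\{u>1\}$.

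From $(x,1)$, with probability $1-p$ the proposed value of $u$ is $1$, and the chain makes a step of $T_0$. Otherwise it follows some probability kernel $S$. Hence
\[
f_0=(1-p)(g_0-T_0g_0)+p(g_0-Sg).
\]
We have $(1-p)\|f_0\|_0^2\le\|f\|^2$, and Jensen's inequality gives $(1-p)p\|g_0-Sg\|_0^2\le D$. Since $p\le1/2$,
\begin{equation}\label{eq:layer0}
\|g_0-\ell\|_0^2\le\tau_0^2\|g_0-T_0g_0\|_0^2\le\frac{2\tau_0^2}{(1-p)^3}\big(\|f\|^2+pD\big)\le16\tau_0^2\big(\|f\|^2+pD\big).
\end{equation}

Next define the sub-probability kernel
\[
A(x,\ud y'):=\int q(x,\ud y)\min\{1,r_0(x,y)\}R(y,\ud y').
\]
It has mass at least $\alpha_0$, and $\pi_0A\le\pi_0T_0=\pi_0$. For $u>1$ we have $u\min\{1,r_0/u\}\ge\min\{1,r_0\}$. Keeping in \eqref{eq:D} only the moves from $\{u>1\}$ to $\{u=1\}$ therefore gives
\[
p(1-p)\int\pi_0(\ud x)\Lambda_z(\ud u)A(x,\ud y)\big(g(x,u)-g_0(y)\big)^2\le D.
\]
Integrate the inequality $(g(x,u)-\ell)^2\le2(g(x,u)-g_0(y))^2+2(g_0(y)-\ell)^2$ against the same measure $\pi_0\Lambda_zA$. We obtain
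\begin{equation}\label{eq:layer1}
\alpha_0\int\pi_0(\ud x)\Lambda_z(\ud u)\big(g(x,u)-\ell\big)^2\le\frac{4D}p+2\|g_0-\ell\|_0^2.
\end{equation}

Let $\kappa:=H/\alpha_0\ge1$. Since $g$ is centred and $pu\le H$, inequalities \eqref{eq:layer1}, \eqref{eq:layer0} and \eqref{eq:D} give
\begin{align*}
\|g\|^2\le\|g-\ell\|^2&\le\kappa\Big(3\|g_0-\ell\|_0^2+\frac{4D}p\Big)\\
&\le48\kappa\tau_0^2\|f\|^2+\kappa\Big(96p\tau_0^2+\frac8p\Big)\|f\|\|g\|.
\end{align*}
Solving this quadratic inequality,
\[
\|g\|\le\Big[\kappa\Big(96p\tau_0^2+\frac8p\Big)+\sqrt{48\kappa}\,\tau_0\Big]\|f\|.
\]
The stated bound follows from $\sqrt{48\kappa}\,\tau_0\le8\kappa\tau_0\le\kappa(4p\tau_0^2+4/p)$. The choice $p=1/(4\tau_0)$ is allowed because $\|I-T_0\|\le2$ implies $\tau_0\ge1/2$. \qed

\begin{thebibliography}{99}

\bibitem{al} C. Andrieu and S. Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} 49 (2021), 1958--1981. arXiv:1906.06197.

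\bibitem{ar} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37 (2009), 697--725.

\bibitem{av15} C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.} 25 (2015), 1030--1077.

\bibitem{av16} C. Andrieu and M. Vihola. Establishing some order amongst exact approximations of MCMCs. \emph{Ann. Appl. Probab.} 26 (2016), 2661--2696.

\bibitem{beaumont} M. A. Beaumont. Estimation of population growth or decline in genetically monitored populations. \emph{Genetics} 164 (2003), 1139--1160.

\bibitem{cps} S. Caracciolo, A. Pelissetto and A. D. Sokal. Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. \emph{J. Stat. Phys.} 60 (1990), 1--53.

\bibitem{chatterjee} S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

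\bibitem{clp} F. Chen, L. Lov\'asz and I. Pak. Lifting Markov chains to speed up mixing. In \emph{Proc. 31st ACM Symposium on Theory of Computing} (1999), 275--281.

\bibitem{dhn} P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10 (2000), 726--752.

\bibitem{dpdk} A. Doucet, M. K. Pitt, G. Deligiannidis and R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika} 102 (2015), 295--313.

\bibitem{gustafson} P. Gustafson. A guided walk Metropolis algorithm. \emph{Stat. Comput.} 8 (1998), 357--364.

\bibitem{horowitz} A. M. Horowitz. A generalized guided Monte Carlo algorithm. \emph{Phys. Lett. B} 268 (1991), 247--252.

\bibitem{lv} L. Leskel\"a and M. Vihola. Conditional convex orders and measurable martingale couplings. \emph{Bernoulli} 23 (2017), 2784--2807. arXiv:1404.0999.

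\bibitem{lyne} A.-M. Lyne, M. Girolami, Y. Atchad\'e, H. Strathmann and D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. \emph{Statist. Sci.} 30 (2015), 443--467.

\bibitem{mdo} F. Maire, R. Douc and J. Olsson. Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. \emph{Ann. Statist.} 42 (2014), 1483--1510.

\bibitem{neal} R. M. Neal. Non-reversibly updating a uniform $[0,1]$ value for Metropolis accept/reject decisions. arXiv:2001.11950.

\bibitem{sherlock} C. Sherlock. Variance bounds and robust tuning for pseudo-marginal Metropolis--Hastings algorithms. arXiv:2411.10785.

\bibitem{stl} C. Sherlock, A. H. Thiery and A. Lee. Pseudo-marginal Metropolis--Hastings sampling using averages of unbiased estimators. \emph{Biometrika} 104 (2017), 727--734.

\bibitem{tierney} L. Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8 (1998), 1--9.

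\bibitem{vm} M. Vialaret and F. Maire. On the convergence time of some non-reversible Markov chain Monte Carlo methods. arXiv:1807.02614.

\bibitem{vhf} M. Vihola, J. Helske and J. Franks. Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. \emph{Scand. J. Stat.} 47 (2020), 1339--1376.

\end{thebibliography}

\end{document}
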